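\documentclass{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,times}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\CCV}{\mathrm{CCV}_{[1:T]}}
\newcommand{\Reg}{\mathrm{Regret}_{[1:T]}}

\title{Breaking the $\sqrt T$ Barrier in Every Dimension:\\
The Cumulative Constraint Violation of OGD+Projection is $\Theta(T^{1/2-1/2^d})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In constrained online convex optimization, a learner picks $x_t\in\cX\subset\R^d$ and only afterwards sees a convex loss $f_t$ and a convex constraint $g_t(x)\le0$. It is judged by its static regret and its cumulative constraint violation (CCV). At regret $O(\sqrt T)$, the best CCV bounds in the literature are $O(T^{1/3})$ for $d=2$ and $O(\sqrt T)$ for $d\ge3$. Both hold for the OGD+Projection algorithm, for which a lower bound of $\Omega(T^{1/2-1/(2d)})$ is also known. We prove that the worst-case CCV of this algorithm is $\Theta(T^{1/2-1/2^d})$ in every fixed dimension $d$. Hence the $\sqrt T$ barrier can be broken by a polynomial factor in all dimensions, and the known lower bound is not tight for any $d\ge3$. The same exponent is minimax optimal among all algorithms that satisfy the interval regret inequality of gradient descent. We also find the exact rate for every polynomial step size, and the rate $\Theta((\log T)^{1-2^{1-d}})$ for strongly convex losses.
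\end{abstract}

\section{Introduction}

Constrained online convex optimization (COCO) is a game of $T$ rounds on a convex set $\cX\subset\R^d$. In round $t$ the learner plays $x_t\in\cX$. The adversary answers with two convex functions on $\cX$: a loss $f_t$, and a function $g_t$ that defines the constraint $g_t(x)\le0$. Write
\[
S_0=\cX,\qquad S_t=\{x\in S_{t-1}:g_t(x)\le0\},\qquad \cX^\star=S_T .
\]
These convex sets are nested, and $\cX^\star$ is assumed to be nonempty. The learner wants to keep both of the following quantities small:
\begin{equation}\label{eq:goals}
\Reg=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\cX^\star}\sum_{t=1}^Tf_t(x),
\qquad
\CCV=\sum_{t=1}^T\max\{g_t(x_t),0\}.
\end{equation}
Regret of order $\sqrt T$ cannot be avoided even without constraints. The issue is how much violation comes with it.

\subsection{Prior Work}

\textbf{(A) Time-invariant constraints:} When $g_t=g$ is known beforehand, projected online gradient descent (OGD) \cite{zinkevich} has no violation at all. Work in this setting, such as \cite{mahdavi,jenatton,yuan}, accepts some violation in order to avoid computing projections.

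\medskip\noindent
\textbf{(B) Time-varying constraints:} At regret $O(\sqrt T)$, Guo et al.\ \cite{guo} obtained CCV $O(T^{3/4})$, and Sinha and Vaze \cite{sv24} obtained $O(\sqrt T\log T)$. The latter authors later traded a larger regret for a smaller CCV \cite{sv25}.

Vaze and Sinha \cite{vs25} proposed to follow each gradient step by a projection onto $S_t$, and proved instance-dependent CCV bounds. We call this algorithm \emph{OGD+Projection}. Our starting point is the paper of Balasundaram, Mahendran and Vaze \cite{bmv1}, who showed that its CCV is $O(T^{1/3})$ when $d=2$. Their proof charges each violation to a loss of area or of perimeter of $S_t$.

For general fixed $d$, Sarkar and Sinha \cite{ss26} bounded the total movement of the iterates using self-contracted curves. This gives CCV $O(\sqrt T)$, and $O(\log T)$ for strongly convex losses. Sarkar and Chakrabartty \cite{sc26} obtained the same rates with constants polynomial in $d$, using nested convex body chasing \cite{bklls}. Both papers bound the CCV by the movement. For OGD+Projection this cannot give $o(\sqrt T)$, because the gradient steps alone can have total length of order $\sqrt T$.

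\medskip\noindent
\textbf{(C) Lower bounds:} The conjecture of \cite{bmv1} that the planar CCV is $O(1)$ was refuted in \cite{bmv2,ss26}. By cutting caps from concentric spheres, \cite{bmv2} showed that OGD+Projection can have CCV $\Omega(T^{1/2-1/(2d)})$. The paper \cite{ss26} proves $\Omega(T^{(d-1)/(2d+6)})$ for weakly adaptive algorithms, and $\Omega((\log T)^{(d-1)/(d+1)}/\log\log T)$ for no-regret algorithms. Table~\ref{tab} lists the results closest to ours.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Reference & Losses & Dimension & Regret & CCV\\
\midrule
\cite{sv24} & convex & any & $O(\sqrt T)$ & $O(\sqrt T\log T)$\\
\cite{bmv1} & convex & $2$ & $O(\sqrt T)$ & $O(T^{1/3})$\\
\cite{ss26,sc26} & convex & fixed $d$ & $O(\sqrt T)$ & $O(\sqrt T)$\\
\cite{bmv2} & convex & fixed $d$ & $O(\sqrt T)$ & $\Omega(T^{1/2-1/(2d)})$\\
\textbf{Theorem \ref{thm:main}} & convex & fixed $d$ & $O(\sqrt T)$ & $\Theta(T^{1/2-1/2^d})$\\
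\midrule
\cite{ss26,sc26} & strongly convex & fixed $d$ & $O(\log T)$ & $O(\log T)$\\
\textbf{Theorem \ref{thm:sc}} & strongly convex & fixed $d$ & $O(\log T)$ & $\Theta((\log T)^{1-2^{1-d}})$\\
\bottomrule
\end{tabular}
\caption{Bounds for adversarial constraints. Entries with $\Omega$ or $\Theta$ refer to the worst case of OGD+Projection.}
\label{tab}
\end{table}

\subsection{Main open question and Our Contribution}

The authors of \cite{bmv1} asked whether regret $O(\sqrt T)$ and CCV $o(\sqrt T)$ can be achieved together when $d\ge3$. They observed that volume, surface area and average width do not give such a bound. To our knowledge, the literature contains no such guarantee for any $d\ge3$, and the published upper and lower bounds for OGD+Projection differ for every $d\ge2$. We answer the question and close these gaps.

\begin{enumerate}
\item The worst-case CCV of OGD+Projection is $\Theta(T^{1/2-1/2^d})$ (Theorem~\ref{thm:main}). For $d=2,3,4$ the exponents are $1/4$, $3/8$ and $7/16$. The upper bound improves on \cite{bmv1,ss26,sc26} for all $d\ge2$, and the lower bound improves on \cite{bmv2} for all $d\ge3$.
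\item No algorithm that satisfies the interval regret inequality of OGD, even up to a constant factor, has a smaller exponent (Theorem~\ref{thm:local}). This holds whatever the algorithm does with the constraints.
\item For strongly convex losses, the CCV of OGD+Projection is $\Theta((\log T)^{1-2^{1-d}})$, which is of smaller order than its $O(\log T)$ regret bound (Theorem~\ref{thm:sc}).
\item We determine the exponent for all step sizes $\eta_t\propto t^{-\beta}$ with $0\le\beta<1$ (Theorem~\ref{thm:beta}). In particular, the planar exponent $1/3$ of \cite{bmv1} is the correct one precisely when $\beta\le1/3$.
\end{enumerate}

The upper bound is proved by induction on the dimension of the set of \emph{normals} to the constraints. We replace this set by the walls of a fine grid, at the price of a small multiple of the learner's movement. Each such step takes a square root, which explains the $2^{-d}$. The lower bound replaces the spheres of \cite{bmv2} by a paraboloid whose axes have very different scales.

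\section{COCO Problem}

We use the same three assumptions as \cite{bmv1}. The norm $\|\cdot\|$ is Euclidean, $\PP_S$ is the projection onto $S$, and $[T]=\{1,\dots,T\}$.

\begin{assumption}[Convexity]
The set $\cX\subset\R^d$ is compact and convex with diameter $D>0$, and all $f_t$ and $g_t$ are convex.
\end{assumption}

\begin{assumption}[Lipschitzness]
All $f_t$ and $g_t$ are $G$-Lipschitz on $\cX$, and the subgradients $\nabla f_t(x_t)$ given to the learner have norm at most $G$.
\end{assumption}

\begin{assumption}[Feasibility]
$\cX^\star\ne\varnothing$.
\end{assumption}

Let $p_t=\PP_{S_t}(x_t)-x_t$. Following \cite{bmv1}, we call $\|p_t\|$ the projection cost. Since $g_t\le0$ on $S_t$,
\begin{equation}\label{eq:ccv}
\CCV\le G\sum_{t=1}^T\|p_t\|.
\end{equation}
Throughout the paper we write
\[
\gamma=2^{1-d},\qquad L=\sum_{t=1}^T\|x_{t+1}-x_t\|,\qquad H=\max_{x\in\cX}\dist(x,\cX^\star)\le D .
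\]
Thus $L$ is the movement of the learner, and $H$ measures how far the feasible set shrinks. Subscripts on $O$ and $\Theta$ list the parameters on which the constants may depend.

\section{Algorithm for solving COCO}

Algorithm~\ref{alg} is due to Vaze and Sinha \cite[Algorithm 2]{vs25}. The papers \cite{ss26,bmv2} omit the inner projection. All our proofs apply to both versions.

\begin{algorithm}[H]
\caption{OGD+Projection}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} a point $x_1\in\cX$ and step sizes $\eta_t>0$
\For{$t=1,\dots,T$}
\State Play $x_t$, receive $f_t$ and $g_t$, and form $S_t$
\State $x_{t+1}=\PP_{S_t}\bigl(\PP_{S_{t-1}}(x_t-\eta_t\nabla f_t(x_t))\bigr)$
\EndFor
\end{algorithmic}
\end{algorithm}

The iterates satisfy $x_t\in S_{t-1}$. Projections are nonexpansive, so $\|x_{t+1}-\PP_{S_t}(x_t)\|\le G\eta_t$, and hence
\begin{equation}\label{eq:step}
\|x_{t+1}-x_t\|\le\|p_t\|+G\eta_t .
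\end{equation}
For $u\in S_t$, nonexpansiveness also gives $\|x_{t+1}-u\|\le\|x_t-\eta_t\nabla f_t(x_t)-u\|$. Squaring yields the usual inequality
\begin{equation}\label{eq:ogd}
f_t(x_t)-f_t(u)\le\frac{\|x_t-u\|^2-\|x_{t+1}-u\|^2}{2\eta_t}+\frac{\eta_tG^2}{2}.
\end{equation}
The regret of the algorithm is known.

\begin{lemma}[\cite{vs25,ss26}]
With $\eta_t=D/(G\sqrt t)$, Algorithm~\ref{alg} has regret $O(GD\sqrt T)$. If the losses are $\mu$-strongly convex and $\eta_t=1/(\mu t)$, it has regret $O(G^2\mu^{-1}(1+\log T))$.
\end{lemma}

\subsection{Bounding $\CCV$ for every $d$}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $C=88d^{5/2}$, and run Algorithm~\ref{alg} with $\eta_t=D/(G\sqrt t)$.
\begin{enumerate}
\item[(i)] On every instance,
\[
\CCV\le 2C\,GD\,T^{\frac12-\frac1{2^d}}+C^{2^{d-1}}GD .
\]
\item[(ii)] If $\cX$ is a ball and $T\ge6$, then for every $x_1\in\cX$ there is an instance with linear losses and affine constraints on which
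\[
\CCV\ge\frac{GD}{288\,d^{3/2}}\;T^{\frac12-\frac1{2^d}} .
\]
\end{enumerate}
\end{theorem}

Part (i) rests on an inequality that does not depend on how the points $x_t$ are chosen.

\begin{theorem}\label{thm:geo}
Let $\cX=S_0\supseteq\dots\supseteq S_T$ be nonempty compact convex sets in $\R^d$, and let $x_t\in S_{t-1}$ for $t=1,\dots,T+1$. Then
\[
\sum_{t=1}^T\|p_t\|\le44\,d^{5/2}H^{\gamma}L^{1-\gamma}.
\]
\end{theorem}

We prove Theorem~\ref{thm:geo} in this subsection, using the following quantities.

\begin{enumerate}
\item Let $h_t(a)=\max_{x\in S_t}a\cdot x$ be the support function of $S_t$. For a nonempty compact set $Q\subseteq[-1,1]^d$, put
\[
\phi_t^Q(x)=\max_{a\in Q}\,\bigl(a\cdot x-h_t(a)\bigr).
\]
This is the largest violation at $x$ of a supporting inequality of $S_t$ whose normal lies in $Q$.
\item For a set of rounds $I=\{t_1<\dots<t_n\}\subseteq[T]$, with $t_0=0$, put
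\[
V(Q,I)=\sum_{r=1}^n\Bigl(\phi^Q_{t_r}(x_{t_r})-\phi^Q_{t_{r-1}}(x_{t_r})\Bigr).
\]
\item A \emph{$k$-slice} is a subset of $[-1,1]^d$ obtained by fixing the values of $d-k$ coordinates. The other $k$ coordinates are called free.
\item Fix $\theta\ge0$. For $0\le k\le d-1$, put
\[
A_k=\sup\bigl\{V(Q,I)-\theta|I| : Q\text{ a $k$-slice},\ I\subseteq[T]\bigr\}.
\]
Theorem~\ref{thm:geo} needs only $\theta=0$. Positive $\theta$ is used in Section~\ref{sec:beta}.
\end{enumerate}

The function $\phi_t^Q$ is convex and $\sqrt d$-Lipschitz on $\R^d$. Since $h_t$ is nonincreasing in $t$ and $h_0(a)-h_T(a)\le\|a\|H$, we have
\begin{equation}\label{eq:mono}
\phi_0^Q\le\phi_1^Q\le\dots\le\phi_T^Q\le\phi_0^Q+\sqrt d\,H .
\end{equation}
If $Q=\{a\}$, the sum $V(Q,I)$ telescopes to $h_0(a)-h_{t_n}(a)$. Therefore $A_0\le\sqrt d\,H$.

\begin{rem}
Support functions enter earlier arguments through their average, the mean width \cite{mp,bklls,vs25}. Like the area and perimeter used in \cite{bmv1}, this average depends only on $S_t$. The function $\phi_t^Q$ also depends on the position of the learner, which lets us charge the adversary for bringing the learner to the next cut. Dividing a domain by walls is a familiar device in the search for stationary points \cite{vavasis}. Here we apply it in the space of normals.
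\end{rem}

\begin{lemma}[Reduction to slices]\label{lem:facets}
$\sum_{t=1}^T\|p_t\|\le2dA_{d-1}+\theta T$.
\end{lemma}

\begin{proof}
If $p_t\ne0$, the vector $a_t=-p_t/\|p_t\|_\infty$ lies on one of the $2d$ facets of the cube. Assign $t$ to such a facet $Q$, which is a $(d-1)$-slice. The point $\PP_{S_t}(x_t)$ maximizes $a_t\cdot x$ over $S_t$, so
\[
\phi_t^Q(x_t)\ge a_t\cdot x_t-h_t(a_t)=\|a_t\|\,\|p_t\|\ge\|p_t\|.
\]
For $s<t$ we have $x_t\in S_s$, so $\phi_s^Q(x_t)\le0$. If $I_Q$ is the set of rounds assigned to $Q$, it follows that
\[
\sum_{t\in I_Q}\|p_t\|\le V(Q,I_Q)\le A_{d-1}+\theta|I_Q|.
\]
Now sum over the facets.
\end{proof}

\begin{lemma}[Charging to movement]\label{lem:tele}
Let $\psi_0,\dots,\psi_T$ be $\lambda$-Lipschitz functions on $\R^d$ with $\psi_t-\psi_0\le\sqrt d\,H$ for all $t$. For any $0=t_0<t_1<\dots<t_n\le T$,
\[
\sum_{r=1}^n\bigl(\psi_{t_r}(x_{t_r})-\psi_{t_{r-1}}(x_{t_r})\bigr)\le\sqrt d\,H+2\lambda L .
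\]
\end{lemma}

\begin{proof}
Assume $n\ge1$ and put $\chi_r=\psi_{t_r}-\psi_0$. Since $\chi_0=0$, the sum equals
\[
\chi_n(x_{t_n})+\sum_{r=1}^{n-1}\bigl(\chi_r(x_{t_r})-\chi_r(x_{t_{r+1}})\bigr).
\]
Each $\chi_r$ is $2\lambda$-Lipschitz, and $\sum_{r=1}^{n-1}\|x_{t_{r+1}}-x_{t_r}\|\le L$.
\end{proof}

Let $Q$ be a $k$-slice with $k\ge1$, and let $q\ge2$ be an integer. The \emph{walls} of $Q$ are the sets
\[
\{a\in Q:a_i=-1+2l/q\},\qquad i\text{ a free coordinate},\quad l=1,\dots,q-1 .
\]
There are $k(q-1)$ walls, and each is a $(k-1)$-slice. Let $W$ be their union. The next lemma is the key step. It shows that restricting the normals to $W$ changes $\phi_t^Q$ by a function with a small Lipschitz constant.

\begin{lemma}[Restriction to walls]\label{lem:walls}
For every $t$, the function $\phi_t^Q-\phi_t^W$ is $(2\sqrt k/q)$-Lipschitz.
\end{lemma}

\begin{proof}
Fix $x$, and consider the concave function $F(a)=a\cdot x-h_t(a)$. Let $a^\star$ maximize $F$ over $Q$, and let $a'$ maximize it over $W$. Let $a''$ be the first point of $W$ on the segment from $a^\star$ to $a'$. By concavity,
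\[
F(a'')\ge\min\{F(a^\star),F(a')\}=F(a'),
\]
so $a''$ also maximizes $F$ over $W$.

In each free coordinate, $|a_i''-a_i^\star|\le2/q$. Otherwise one of the values $-1+2l/q$ with $1\le l\le q-1$ would lie strictly between $a^\star_i$ and $a''_i$, and the segment would have met $W$ earlier. Hence $\|a''-a^\star\|\le2\sqrt k/q$.

The vectors $a^\star$ and $a''$ are subgradients at $x$ of $\phi_t^Q$ and $\phi_t^W$, respectively. Both functions are differentiable almost everywhere. Their difference is therefore a Lipschitz function on $\R^d$ whose gradient has norm at most $2\sqrt k/q$ almost everywhere. This proves the claim.
\end{proof}

\begin{lemma}[Dimension decrease]\label{lem:rec}
For $1\le k\le d-1$ and every integer $q\ge2$,
\[
A_k\le\sqrt d\,H+\frac{4\sqrt d\,L}{q}+k(q-1)A_{k-1}.
\]
\end{lemma}

\begin{proof}
Fix a $k$-slice $Q$ and a set $I=\{t_1<\dots<t_n\}$. By \eqref{eq:mono}, the functions $\psi_t=\phi_t^Q-\phi_t^W$ satisfy $\psi_t-\psi_0\le\sqrt d\,H$. Lemmas~\ref{lem:tele} and~\ref{lem:walls} give
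\[
V(Q,I)\le\sqrt d\,H+\frac{4\sqrt d\,L}q+V(W,I).
\]
Assign each $t_r$ to one wall $Q'$ with $\phi_{t_r}^W(x_{t_r})=\phi_{t_r}^{Q'}(x_{t_r})$. This partitions $I$ into sets $I_{Q'}$. Let $s$ be the predecessor of $t_r$ in $I_{Q'}\cup\{0\}$. Then $s\le t_{r-1}$, so
\[
\phi^W_{t_{r-1}}\ge\phi^{Q'}_{t_{r-1}}\ge\phi_s^{Q'}.
\]
Thus the term of $V(W,I)$ for round $t_r$ is at most the corresponding term of $V(Q',I_{Q'})$. Consequently,
\[
V(W,I)\le\sum_{Q'}V(Q',I_{Q'})\le k(q-1)A_{k-1}+\theta|I|. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geo}]
If $H=0$, all $p_t$ vanish. Since $x_{t+1}\in S_t$, we always have $\sum_t\|p_t\|\le L$, which settles the case $H>L$. So assume $0<H\le L$.

Take $\theta=0$, $c=22d^{3/2}$ and $\rho_k=(H/L)^{2^{-k}}$. We show by induction that
\begin{equation}\label{eq:ind}
A_k\le cL\rho_k .
\end{equation}
The case $k=0$ follows from $A_0\le\sqrt d\,H$. Let $k\ge1$. Applying Lemma~\ref{lem:tele} to $\phi_t^Q$ gives $A_k\le3\sqrt d\,L$, so we may assume $c\rho_k<3\sqrt d$. Then
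\[
q=\left\lceil\frac{8\sqrt d}{c\rho_k}\right\rceil
\quad\text{satisfies}\quad
2\le q\le\frac{11\sqrt d}{c\rho_k}.
\]
Both $\sqrt d\,H$ and $A_{k-1}$ are at most $cL\rho_{k-1}=cL\rho_k^2$. By Lemma~\ref{lem:rec},
\[
A_k\le\frac{4\sqrt d\,L}{q}+dq\,cL\rho_k^2\le\frac{cL\rho_k}2+11d^{3/2}L\rho_k=cL\rho_k .
\]
This proves \eqref{eq:ind}. The theorem follows from the case $k=d-1$ and Lemma~\ref{lem:facets}.
\end{proof}

\subsection{A matching instance}

As in \cite{bmv2,ss26}, the adversary uses the losses to lead the learner through a list of points, and cuts off each point when the learner arrives. What is new is the list. In all lower bounds, $\cX$ is the ball of radius $D/2$ centered at the origin.

\begin{definition}
Let $N$ be an integer and let $1\le\Psi\le\Lambda\le N$. Put $m=\Lambda/\Psi$ and $M=\sqrt{N/\Psi}$. The triple $(N,\Lambda,\Psi)$ is \emph{valid} if
\begin{equation}\label{eq:valid}
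\prod_{i=1}^{d-1}\min\bigl\{M,\,m^{2^{i-1}}\bigr\}\ge\Psi .
\end{equation}
\end{definition}

Here $N$ will be the number of cuts, $\Lambda D$ a bound on the length of the path, and $\Psi D$ the order of the total depth of the cuts. The main example is
\begin{equation}\label{eq:example}
\Lambda\ge1,\qquad\Psi=\Lambda^{1-\gamma},\qquad N\ge\Lambda^{2-\gamma}.
\end{equation}
In this case $m=\Lambda^\gamma$, and $m^{2^{i-1}}\le\sqrt\Lambda\le M$ for all $i\le d-1$. The product in \eqref{eq:valid} is then $m^{2^{d-1}-1}=\Psi$, so the triple is valid.

\begin{lemma}[Points on a paraboloid]\label{lem:points}
Let $(N,\Lambda,\Psi)$ be valid, and put $\delta=D\Psi/(24d^{3/2}N)$. There are points $z_0=0,z_1,\dots,z_N$ in $\cX$ and unit vectors $\nu_0,\dots,\nu_{N-1}$ such that
\begin{align}
\nu_r\cdot(z_r-z_s)&\ge\delta &&\text{for }0\le r<s\le N,\label{eq:sep}\\
\sum_{r=1}^{n}\|z_r-z_{r-1}\|&\le\frac nN\,\Lambda D &&\text{for }0\le n\le N.\label{eq:len}
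\end{align}
\end{lemma}

\begin{proof}
For $1\le i\le d-1$, let $m_i=\min\{M,m^{2^{i-1}}\}\ge1$ and $M_i=\lceil m_i\rceil$. Let $B_i=M_1\cdots M_i$ and $B_0=1$. We have $m_i\le m\,m_1\cdots m_{i-1}$. Indeed, the right side is at least $M$ if some earlier $m_l$ equals $M$, and otherwise it equals $m^{2^{i-1}}$. Together with \eqref{eq:valid}, this gives
\begin{equation}\label{eq:radix}
M_i\le2mB_{i-1},\qquad B_{d-1}\ge\Psi .
\end{equation}

Write each $r\in\{0,\dots,N\}$ in mixed radix as $r=\sum_{i=1}^dj_iB_{i-1}$, where $0\le j_i<M_i$ for $i<d$ and $j_d\ge0$. Define
\[
\zeta_r=\Bigl(M_1j_1,\ \dots,\ M_{d-1}j_{d-1},\ j_d+\sum_{i<d}j_i^2\Bigr),
\qquad
w_r=\Bigl(\frac{2j_1}{M_1},\ \dots,\ \frac{2j_{d-1}}{M_{d-1}},\ -1\Bigr).
\]

\emph{Separation.} Let $s>r$ have digits $j_i'$. Then $j_d'\ge j_d$ and at least one digit differs, so
\[
w_r\cdot(\zeta_r-\zeta_s)=(j_d'-j_d)+\sum_{i<d}(j_i'-j_i)^2\ge1 .
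\]
Also $\|w_r\|\le2\sqrt d$.

\emph{Size.} For $i<d$ we have $j_i\le M$ and $M_i\le2M$. By \eqref{eq:radix}, $j_d\le N/\Psi=M^2$. Hence $\|\zeta_r\|\le\|\zeta_r\|_1\le3dM^2$.

\emph{Length.} As $r$ runs from $0$ to $n$, the digit $j_i$ with $i<d$ increases by one at most $n/B_{i-1}$ times. It starts at zero and stays nonnegative, so its total variation is at most $2n/B_{i-1}$. Each unit of variation moves $\zeta_r$ by at most $3M_i$. By \eqref{eq:radix}, this digit contributes at most $12mn$ to the length. The digit $j_d$ contributes at most $n$. Therefore
\[
\sum_{r=1}^n\|\zeta_r-\zeta_{r-1}\|\le12dmn .
\]

Finally, set $z_r=D\zeta_r/(12dM^2)$ and $\nu_r=w_r/\|w_r\|$. Then $\|z_r\|\le D/4$. The identities $1/M^2=\Psi/N$ and $m/M^2=\Lambda/N$ give \eqref{eq:sep} and \eqref{eq:len}.
\end{proof}

We define the $r$-th \emph{cut} to be the $G$-Lipschitz affine function
\[
c_r(x)=G\bigl(\nu_r\cdot(x-z_r)+\delta\bigr),\qquad 0\le r<N .
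\]
It satisfies $c_r(z_r)=G\delta$, and $c_r(z_s)\le0$ for $s>r$. In particular $z_N$ satisfies every cut, so all instances below are feasible.

\begin{lemma}[Steering]\label{lem:steer}
Let $T\ge6$ and let $(T,\Lambda,\Psi)$ be valid. Suppose that $G\eta_t\ge\Lambda D/T$ for all $t\le T$. Then for every $x_1$ there are linear losses and affine constraints on which Algorithm~\ref{alg} has $\CCV\ge GD\Psi/(288d^{3/2})$.
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:points} with $N=T$, and let $\sigma_t=\Lambda D/T$. The losses are $f_t(x)=v_t\cdot x$. The adversary works in phases $r=0,1,\dots,N-1$. In a round of phase $r$, only $c_0,\dots,c_{r-1}$ have been revealed earlier, so $z_r\in S_{t-1}$. There are two cases.
\begin{itemize}
\item Suppose $x_t\ne z_r$. Let $x'$ be the point of the segment $[x_t,z_r]$ at distance $\min\{\sigma_t,\|x_t-z_r\|\}$ from $x_t$. Set $g_t\equiv0$ and $v_t=(x_t-x')/\eta_t$. Then $\|v_t\|\le\sigma_t/\eta_t\le G$. Since $x'\in S_{t-1}=S_t$, we get $x_{t+1}=x'$.
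\item Suppose $x_t=z_r$. Set $g_t=c_r$ and $v_t=0$, and end the phase. The violation is $G\delta$. Since $x_{t+1}=\PP_{S_t}(z_r)$ and $z_{r+1}\in S_t$, we get $\|x_{t+1}-z_{r+1}\|\le\|z_r-z_{r+1}\|$.
\end{itemize}
In each phase, all but at most two rounds move the learner a full distance $\sigma_t$ towards its target. By \eqref{eq:len}, the distance to be covered in the first $n$ phases is at most $D/2+n\Lambda D/T$. These phases therefore take at most
\[
2n+\frac{T}{2\Lambda}+n\le3n+\frac T2
\]
rounds. So at least $\lfloor T/6\rfloor\ge T/12$ cuts are made, and $\CCV\ge G\delta T/12$. As the algorithm is deterministic, the instance can be fixed in advance.
\end{proof}

\subsection{Completing the Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $P=\sum_{t=1}^T\|p_t\|$ and $\Gamma=G\sum_{t=1}^T\eta_t$. By \eqref{eq:step}, $L\le2\max\{P,\Gamma\}$. Theorem~\ref{thm:geo} then gives
\[
P\le CH^\gamma\max\{P,\Gamma\}^{1-\gamma}.
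\]
If $P>\Gamma$, this says that $P\le C^{1/\gamma}H$. Using \eqref{eq:ccv}, we conclude that for \emph{any} step sizes
\begin{equation}\label{eq:master}
\CCV\le CG\,H^\gamma\,\Gamma^{1-\gamma}+C^{1/\gamma}GH,
\qquad
L\le2\Gamma+2C^{1/\gamma}H .
\end{equation}
For $\eta_t=D/(G\sqrt t)$ we have $\Gamma\le2D\sqrt T$. Together with $H\le D$, this proves (i).

For (ii), apply Lemma~\ref{lem:steer} with $\Lambda=\sqrt T$ and $\Psi=\Lambda^{1-\gamma}=T^{1/2-2^{-d}}$. The triple $(T,\Lambda,\Psi)$ is valid by \eqref{eq:example}.
\end{proof}

\begin{rem}
Theorem~\ref{thm:geo} applies to every algorithm that plays in $S_{t-1}$. Algorithm 4 of \cite{sc26} does so, with regret $O(GD\sqrt{Td\log(1+d)})$ and movement $O(D\sqrt{Td\log(1+d)})$. Its CCV is therefore $O\bigl(d^3\sqrt{\log(1+d)}\,GD\,T^{1/2-2^{-d}}\bigr)$. So the exponent of Theorem~\ref{thm:main} can be attained without the large additive constant.
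\end{rem}

\begin{rem}
The instance in (ii) can be built in any subspace through the origin. Let $d_0=\lceil\log_2\log_2T\rceil$, so that $T^{2^{-d_0}}\le2$. For every $d\ge d_0$, the worst-case CCV of Algorithm~\ref{alg} is thus $\Omega(GD\sqrt T/(\log\log T)^{3/2})$. Its polynomial gain over $\sqrt T$ is already gone in dimension $\log_2\log_2 T$.
\end{rem}

\section{Other algorithms, losses and step sizes}

\subsection{Optimality among algorithms with local regret}

The proof of Lemma~\ref{lem:steer} used the update rule of Algorithm~\ref{alg}. We now show that a regret inequality alone forces the same exponent.

\begin{definition}
Let $b\ge1$ and $\varepsilon=D/\sqrt T$. A deterministic algorithm has \emph{$b$-local regret} if on every instance, for all $1\le t_1\le t_2\le T$ and all $u\in S_{t_2}$,
\begin{equation}\label{eq:local}
\sum_{t=t_1}^{t_2}\bigl(f_t(x_t)-f_t(u)\bigr)\le bG\left(\frac{\|x_{t_1}-u\|^2}{\varepsilon}+\varepsilon\,(t_2-t_1+1)\right).
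\end{equation}
\end{definition}

This is the inequality that the telescoping analysis of OGD produces. It implies regret at most $2bGD\sqrt T$ on every interval, and it is stronger than that when $x_{t_1}$ is close to $u$. The algorithm may use any amount of memory and computation, and it need not play in $S_{t-1}$.

\begin{theorem}\label{thm:local}
Let $\cX$ be a ball, let $b\ge1$, and let $T\ge(384b)^2d^3$. The smallest worst-case CCV among algorithms with $b$-local regret is $\Theta_{d,b}(GD\,T^{1/2-2^{-d}})$.
\end{theorem}

\begin{proof}
Algorithm~\ref{alg} with $\eta_t=\varepsilon/G$ satisfies \eqref{eq:local}, by summing \eqref{eq:ogd}. The upper bound follows from \eqref{eq:master}.

For the lower bound, apply Lemma~\ref{lem:points} with
\[
\Lambda=\frac{\sqrt T}{384\,b\,d^{3/2}}\ge1,\qquad\Psi=\Lambda^{1-\gamma},\qquad N=\lceil\Lambda^{2-\gamma}\rceil .
\]
Then $\delta\ge D/(48d^{3/2}\Lambda)=8b\varepsilon$.

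The adversary keeps a counter $r$, which starts at $0$. If $r<N$ and $\|x_t-z_r\|<4b\varepsilon$, it sets $g_t=c_r$ and increases $r$ by one. Otherwise it sets $g_t\equiv0$. In both cases it then sets $f_t(x)=G\|x-z_r\|$, using the updated counter. Each cut causes a violation of at least $G(\delta-4b\varepsilon)\ge G\delta/2$. We show that all $N$ cuts are made.

For $r<N$, let phase $r$ consist of the rounds whose loss is $G\|x-z_r\|$. Throughout this phase, $z_r\in S_t$ and $\|x_t-z_r\|\ge4b\varepsilon$. In the first round of a phase $r\ge1$, the latter inequality holds because $\|z_r-z_{r-1}\|\ge\delta\ge8b\varepsilon$. In all other rounds it holds by the adversary's rule. The initial distance to $z_r$ is at most $D/2$ if $r=0$, and at most $2\|z_r-z_{r-1}\|$ if $r\ge1$.

Take any round of the phase, and let $\ell$ be the distance from the action to $z_r$ in that round. Starting there, let $\tau$ be the number of consecutive rounds of the phase in which the distance exceeds $\ell/2$. By \eqref{eq:local} with $u=z_r$, and since $\ell\ge4b\varepsilon$,
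\[
\frac{\tau\ell}2\le\frac{b\ell^2}\varepsilon+b\varepsilon\tau\le\frac{b\ell^2}\varepsilon+\frac{\tau\ell}4 .
\]
Hence $\tau\le4b\ell/\varepsilon$. After these rounds, either the phase is over or the distance has at least halved. Summing a geometric series shows that a phase with initial distance $\ell$ has at most $8b\ell/\varepsilon$ rounds.

By \eqref{eq:len}, phases $0,\dots,N-1$ together contain at most
\[
\frac{8b}\varepsilon\Bigl(\frac D2+2\Lambda D\Bigr)\le20\,b\Lambda\sqrt T<T
\]
rounds. So the counter reaches $N$, and $\CCV\ge NG\delta/2=GD\Lambda^{1-\gamma}/(48d^{3/2})$.
\end{proof}

\subsection{Strongly convex losses}

\begin{theorem}\label{thm:sc}
Suppose the losses are $\mu$-strongly convex and $\kappa=G/(\mu D)\ge2$. For all $T$ larger than a threshold depending only on $\kappa$, the worst-case CCV of Algorithm~\ref{alg} with $\eta_t=1/(\mu t)$ is
\[
\Theta_d\Bigl(GD\,(\kappa\log T)^{1-2^{1-d}}\Bigr).
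\]
The upper bound holds for every $\cX$, and the lower bound holds for a ball.
\end{theorem}

\begin{proof}
Here $\Gamma\le\kappa D(1+\ln T)$, so \eqref{eq:master} gives the upper bound.

For the lower bound, let $\Lambda=(\kappa/8)\ln T$, $\Psi=\Lambda^{1-\gamma}$ and $N=\lceil\Lambda^2\rceil$. Take $T$ so large that $\Lambda\ge1$ and $2N+1\le\sqrt T$. The triple $(N,\Lambda,\Psi)$ is valid by \eqref{eq:example}. Run the adversary of Lemma~\ref{lem:steer} on the corresponding points, with
\[
\sigma_t=\frac{G\eta_t}2=\frac{\kappa D}{2t},\qquad f_t(x)=v_t\cdot x+\frac\mu2\|x-x_t\|^2 .
\]
After the last cut, set $v_t=0$ and $g_t\equiv0$. These losses are $\mu$-strongly convex and have gradient $v_t$ at $x_t$. They are $G$-Lipschitz because $\|v_t\|+\mu D\le G$.

Suppose that fewer than $N$ cuts are made. Then all but at most $2N$ rounds are full moves. As $\sigma_t$ is decreasing, these moves cover a distance of at least
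\[
\sum_{t=2N+1}^T\frac{\kappa D}{2t}\ge\frac{\kappa D}2\ln\frac T{2N+1}\ge2\Lambda D .
\]
This is impossible, since the total distance to be covered is at most $D/2+\Lambda D$. Hence $\CCV\ge NG\delta=GD\Lambda^{1-\gamma}/(24d^{3/2})$.
\end{proof}

\subsection{All polynomial step sizes}\label{sec:beta}

When the steps are large, the number of rounds also limits the adversary. The next theorem describes how the two limits interact.

\begin{theorem}\label{thm:beta}
Let $0\le\beta<1$ and $T\ge6$. The worst-case CCV of Algorithm~\ref{alg} with $\eta_t=D/(Gt^\beta)$ is $\Theta_{d,\beta}(GD\,T^{e_d(\beta)})$, where
\[
e_d(\beta)=\min_{0\le j\le d-1}\frac{(1-\beta)(2^{j+1}-2)+d-1-j}{2^{j+1}+d-1-j}.
\]
The upper bound holds for every $\cX$, and the lower bound holds for a ball.
\end{theorem}

For example,
\[
e_2(\beta)=\min\Bigl\{\frac13,\ \frac{1-\beta}2\Bigr\},\qquad
e_3(\beta)=\min\Bigl\{\frac12,\ \frac{3-2\beta}5,\ \frac{3(1-\beta)}4\Bigr\}.
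\]
The upper bound applies Lemma~\ref{lem:rec} only $j$ times and finishes with a volume estimate. That estimate extends the area and perimeter argument of \cite{bmv1}, and is proved in Appendix~\ref{app}.

\begin{lemma}[Volume decrease]\label{lem:vol}
If $\theta>0$ and $R\ge D$, then $A_k=O_d\bigl(R\,(R/\theta)^{k/2}\bigr)$ for $0\le k\le d-1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:beta}]
Put $\Lambda=T^{1-\beta}$ and $\Psi=T^{e_d(\beta)}$. All terms in the minimum are nonnegative, and the term $j=d-1$ equals $(1-\beta)(1-\gamma)$. Hence $1\le\Psi\le\Lambda\le T$. Let $m=\Lambda/\Psi$ and $M=\sqrt{T/\Psi}$. Taking logarithms shows that the definition of $e_d(\beta)$ is equivalent to
\begin{equation}\label{eq:fixed}
\min_{0\le j\le d-1}m^{2^j-1}M^{d-1-j}=\Psi .
\end{equation}

\emph{Lower bound.} The numbers $m^{2^{i-1}}$ are nondecreasing in $i$. So the product in \eqref{eq:valid} is one of the terms in \eqref{eq:fixed}, and $(T,\Lambda,\Psi)$ is valid. Since $G\eta_t\ge\Lambda D/T$, Lemma~\ref{lem:steer} applies.

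\emph{Upper bound.} Let $R=D+L/\Lambda$. We have $\Gamma\le\Lambda D/(1-\beta)$, so \eqref{eq:master} gives $R=O_{d,\beta}(D)$. Take $\theta=R/M^2$, and let $j$ attain the minimum in \eqref{eq:fixed}. Then $\Lambda m^{-2^j}=M^{d-1-j}\ge1$. We claim that
\begin{equation}\label{eq:down}
A_{d-1-i}=O_d\bigl(R\Lambda m^{-2^i}\bigr)\qquad\text{for }i=j,j-1,\dots,0 .
\end{equation}
For $i=j$ this is Lemma~\ref{lem:vol}. For $i<j$, use Lemma~\ref{lem:rec} with $k=d-1-i$ and $q=\lceil2m^{2^i}\rceil$. Its three terms are controlled by
\[
H\le R\le R\Lambda m^{-2^i},\qquad
\frac Lq\le R\Lambda m^{-2^i},\qquad
qA_{d-2-i}=O_d\bigl(m^{2^i}\cdot R\Lambda m^{-2^{i+1}}\bigr).
\]
This proves \eqref{eq:down}. In particular $A_{d-1}=O_d(R\Psi)$. Since $\theta T=R\Psi$, Lemma~\ref{lem:facets} and \eqref{eq:ccv} give $\CCV=O_{d,\beta}(GD\Psi)$.
\end{proof}

\section{Conclusions}

In every fixed dimension, OGD+Projection combines optimal regret with a CCV that is polynomially smaller than $\sqrt T$. The exact saving is a factor of order $T^{1/2^d}$. The two halves of the proof mirror each other. In the upper bound, each dimension is removed using a grid whose resolution is roughly the square of the previous one. In the lower bound, each dimension is added using a digit whose range is roughly the square of the previous one.

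Our lower bounds concern OGD+Projection and algorithms with local regret. They do not apply to algorithms that are only required to have $O(\sqrt T)$ regret over the whole horizon. Theorem~\ref{thm:local} shows that any such algorithm with a smaller CCV exponent must give up inequality \eqref{eq:local}. We have not tried to optimize the factors that depend only on $d$.

\appendix
\section{Proof of Lemma \ref{lem:vol}}\label{app}

We track the volume of a convex set enlarged by a ball. In the plane, Steiner's formula shows that this is a combination of area and perimeter plus a constant, which is the kind of potential used in \cite{bmv1}. Exploiting the curvature of an auxiliary ball is a classical idea in convex approximation; see \cite{dudley}.

\begin{proof}
Fix a $k$-slice $Q$ and a set $I=\{t_1<\dots<t_n\}$. Choose a linear subspace $E\supseteq Q$ of dimension $k+1$. For $0\le r\le n$, let $K_r$ be the orthogonal projection of $S_{t_r}$ onto $E$. For $r\ge1$, let
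\[
\Delta_r=\max_{x\in K_{r-1}}\dist(x,K_r)\le R .
\]
On $E$, the support function of $K_r$ is $h_{t_r}$. So the $r$-th term of $V(Q,I)$ is at most
\[
\max_{a\in Q}\bigl(h_{t_{r-1}}(a)-h_{t_r}(a)\bigr)\le\sqrt d\,\Delta_r .
\]

Let $B$ be the ball of radius $R$ about the origin in $E$, and let $\omega_k$ be the volume of the $k$-dimensional unit ball, with $\omega_0=1$. Suppose $\Delta_r>0$. Let $x\in K_{r-1}$ attain it, and put $\nu=(x-\PP_{K_r}(x))/\Delta_r$. Then
\[
K_r+B\subseteq\{y\in E:\nu\cdot(y-x)\le R-\Delta_r\},
\qquad
x+B\subseteq K_{r-1}+B .
\]
So $(K_{r-1}+B)\setminus(K_r+B)$ contains the interior of a cap of $x+B$ of height $\Delta_r$. The base of this cap has radius $\sqrt{2R\Delta_r-\Delta_r^2}\ge\sqrt{R\Delta_r}$. Comparing the cap with its inscribed cone gives
\[
\operatorname{vol}(K_{r-1}+B)-\operatorname{vol}(K_r+B)\ge\frac{\omega_k}{k+1}\,\Delta_r\,(R\Delta_r)^{k/2}.
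\]
The left sides telescope, and $K_0+B$ lies in a ball of radius $2R$. Hence
\[
\sum_{r=1}^n\Delta_r^{1+k/2}=O_d\bigl(R^{1+k/2}\bigr).
\]
Finally, $y-\theta\le y\,(y/\theta)^{k/2}$ for every $y\ge0$. Applying this with $y=\sqrt d\,\Delta_r$ and summing over $r$ yields
\[
V(Q,I)-\theta|I|\le\theta^{-k/2}\sum_{r=1}^n\bigl(\sqrt d\,\Delta_r\bigr)^{1+k/2}=O_d\bigl(R\,(R/\theta)^{k/2}\bigr). \qedhere
\]
\end{proof}

\end{document}
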